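# Hierarchical Hybrid Slicing Attains the Optimal Exponent of Random Lipschitz Slicing on Regular Product Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hierarchical Hybrid Sliced Wasserstein (H2SW) distance compares joint distributions by slicing each marginal domain separately and adding the results with random weights. We determine how well such a distance can control the joint Wasserstein distance $W_p$, and whether another slicing operator could do better. Our domains are products of compact Ahlfors regular spaces: continuous ones (quasiconvex subsets of Euclidean spaces, such as compact connected manifolds) and at most one ultrametric label space. Let $D$ be the total dimension, $s$ the dimension of the label space, and
$$\beta=\max\Big\{p,\ \min\Big\{\frac{D+1}{2},\ 1+\frac{D-\min(s,1)}{p}\Big\}\Big\}.$$
We construct Lipschitz defining functions for which H2SW lies between $W_p^\beta$, up to logarithmic factors, and $W_p$, for all $1\le p<\infty$. Polylogarithmically many random slices suffice for any given pair of distributions. If the domain contains a bi-Lipschitz square, no random 1-Lipschitz slicer, hierarchical or not, has a smaller exponent. On a cube of dimension $D\ge5$, the best order $p$ gives an exponent of about $\sqrt D$, whereas linear slicing never goes below $(D+2)/2$. Finally, when at least two marginal domains are continuous, we find the exact exponent of H2SW maximized over all Lipschitz defining functions.

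## 1 Introduction

Optimal transport compares distributions through the geometry of their domain, but it is expensive to compute and hard to estimate in high dimension [12]. The sliced Wasserstein (SW) distance [2] avoids both difficulties by averaging one-dimensional transport costs over linear projections. Many nonlinear projections have since been proposed, on Euclidean spaces [3] and on manifolds [4], in the hope of retaining more geometry.

Data often have several components on different domains, such as a position and a normal vector, or a feature and a label. For these heterogeneous joint distributions, Nguyen and Ho [1] introduced the H2SW distance. Its slices have the form $\psi_1g_1(x_1)+\dots+\psi_Kg_K(x_K)$, with one defining function $g_k$ for each marginal domain. They showed that H2SW is a metric for suitable $g_k$, and they judged it in experiments against the joint Wasserstein distance.

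A standard measure of the quality of a sliced distance $S\le W_p$ is its *exponent*: the infimum of all $b$ such that $W_p^b\le C_bS$ for all pairs of distributions. A smaller exponent means a more faithful distance. For linear projections of a ball in $\mathbb R^D$, $D\geq 2$, the case $p=1$ was settled in [5, 6, 7, 8], and all orders were settled by Zighem [9]. The exponent is $\max\{p,\,2+(D-2)/\min(p,2)\}$ for SW and $\max\{p,(D+2)/2\}$ for max-SW.

These results analyze one slicing operator and leave open the design questions behind H2SW. What is the best exponent that any operator can have? Does the hierarchical form, in which the marginals interact only through a sum, lose anything?

**Contribution:** We answer these questions on the regular product domains of Section 2.

1. We give each marginal domain a random defining function that depends on that domain alone. The resulting H2SW distance has exponent at most $\beta$, simultaneously for all $p$. For each pair of distributions, the bound holds with high probability with polylogarithmically many slices.

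2. When the domain contains a bi-Lipschitz square, we show that every random 1-Lipschitz slicer has exponent at least $\beta$. The same holds for the maximum over any Lipschitz class of polylogarithmic metric entropy. Thus the hierarchical form loses nothing in the exponent. On a cube of dimension $D\ge2$, linear slicing is suboptimal exactly when $p<(D+2)/2$.

3. We show that the hierarchical form does have a cost when the defining functions are fully optimized. With at least two continuous marginal domains, the exponent is then $\max\{p,\,1+(D-d_{\max})/\max(p,2)\}$, where $d_{\max}$ is the largest marginal dimension. At $p=1$, an unrestricted optimized slice has exponent one.

**Organization.** Section 2 fixes the setting. Section 3 gives the construction and the three theorems. Section 4 evaluates the exponents in examples, and Section 5 concludes. Proofs and related works are in the Appendices.

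## 2 Preliminaries

**Marginal domains.** A marginal domain is a compact metric space $(\mathcal X_k,c_k)$ of diameter at most one that is *Ahlfors regular* of some dimension $d_k\ge0$. That is, some probability measure gives every ball of radius $\rho\le1$ a mass comparable to $\rho^{d_k}$. We allow two kinds.

- A *continuous domain* is a subset of some $(\mathbb R^n,\|\cdot\|_\infty)$, with more than one point, that is *quasiconvex*: any two points are joined inside it by a curve of length at most a constant times their distance. Such a domain has $d_k\ge1$.
- A *label domain* is ultrametric. Examples are finite sets of classes ($d_k=0$) and ends of regular trees of classes ($d_k>0$).

A bi-Lipschitz change of metric affects only constants below. Continuous domains therefore cover convex bodies, compact connected Riemannian manifolds, balls in Hadamard manifolds, and finite connected metric graphs.

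**Joint Wasserstein distance.** Throughout, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ with $K\ge2$. All factors are continuous, except that $\mathcal X_K$ may be a label domain. Let $s$ be the dimension of the label domain, with $s=0$ if there is none. For $1\le p<\infty$, set
$$D=\sum_kd_k,\qquad \bar D=D-\min(s,1),\qquad \gamma=\min\Big\{\frac{D+1}2,\,1+\frac{\bar D}p\Big\},\qquad\beta=\max\{p,\gamma\}.$$
We use the ground metric $c=\max_kc_k$, which is equivalent to the mixed metric in [1], and
$$W_p^p(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c^p\,d\pi,$$
where $\Pi(\mu,\nu)$ is the set of couplings.

We say that $\mathcal X$ *contains a square* if $[0,1]^2$ has a bi-Lipschitz embedding into it. This holds if some factor is a manifold of dimension at least two. It also holds whenever two factors are continuous, because a shortest curve in a quasiconvex space is a bi-Lipschitz arc.

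**Sliced distances.** For $g:\mathcal X\to\mathbb R$, write $W_p[g]=W_p(g\sharp\mu,g\sharp\nu)$. A *slicer* is a random 1-Lipschitz function $G:\mathcal X\to\mathbb R$ whose law does not depend on $\mu,\nu$. It defines the sliced distance $(\mathbb E\,W_p[G]^p)^{1/p}\le W_p(\mu,\nu)$. Linear, circular, polynomial and Busemann projections of bounded domains are slicers after rescaling.

**Hierarchical hybrid sliced Wasserstein distance [1].** Let $g_k:\mathcal X_k\to\mathbb R$ be independent random 1-Lipschitz functions. We call them defining functions and require no further smoothness. Let $\psi$ be an independent uniform point of $\mathbb S^{K-1}$. Then
$$G(x)=\frac1{\sqrt K}\sum_{k=1}^K\psi_kg_k(x_k),\qquad \mathrm{H2SW}_p^p(\mu,\nu)=\mathbb E\,W_p[G]^p.\tag{1}$$
The factor $1/\sqrt K$ makes $G$ a slicer for $c$.

**Notation.** Constants may depend on $\mathcal X$ and $p$, but not on $\mu,\nu$. We write $\ell(w)=2+\log(1/w)$. A *sign* is a uniform random element of $\{-1,1\}$. The relation $a\lesssim b$ means $a\le Cb$. Given an integer precision $m\ge2$, the relation $a\lessapprox b$ means $a\le m^Cb$.

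## 3 Optimality of Hierarchical Hybrid Slicing

### 3.1 Multiscale Defining Functions

Fix $m\ge2$. At each level $j\ge0$, with scale $r=2^{-j}$, we equip $\mathcal X_k$ with a finite partition of unity $(\phi_v)_{v\in V_{k,j}}$. Level zero is the constant function one. At higher levels:

- On a label domain, the $\phi_v$ are the indicators of the closed balls of radius $r$.
- On a continuous domain in $\mathbb R^n$, they are those functions $\phi_v(x)=\prod_{i=1}^n\varphi(x_i/r-v_i)$, $v\in\mathbb Z^n$, that do not vanish identically on the domain. Here $\varphi$ is the B-spline of degree $m$, the $(m+1)$-fold convolution of $\mathbf 1_{[0,1]}$.

Put $B_v=\{\phi_v>0\}$. The set $V_{k,j}$ splits into $\lessapprox1$ *colour classes* within which the $B_v$ are disjoint. We use one class for labels, and the residues of $v$ modulo $m+1$ for splines.

**Definition 1 (Multiscale defining function).** The random function $g_k$ is drawn as follows.

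1. Draw $m\ge2$ with probability $1/(m(m-1))$. Draw $j$ uniformly from $\{1,\dots,m\}$, and put $r=2^{-j}$.
2. With independent $\zeta_{i,v}$ uniform on $[0,1]$, let $h_k=\sum_{i=1}^j2^{-i}\sum_{v\in V_{k,i}}\zeta_{i,v}\phi_v$.
3. Choose one of two types with equal probability.
   - *Sign type.* Draw a uniform colour class $\mathcal C_k\subset V_{k,j}$ and independent signs $\xi_v$. Set
   $$\tilde g_k=h_k+r\sum_{v\in\mathcal C_k}\xi_v\phi_v.$$
   - *Peak type.* Draw $\alpha_k$ uniformly among the powers of two in $(1/(4|V_{k,j}|),1/2]$. Put each $v\in V_{k,j}$ into a set $A_k$ independently with probability $\alpha_k$. Set
   $$u_k=\sum_{v\in A_k}\phi_v,\qquad y_k=\max\{\log u_k,-m\},\qquad\tilde g_k=r\,(y_k+m^2H_k),$$
   where $H_k=\lfloor h_k/r\rfloor$ on a label domain and $H_k=0$ on a continuous one.
4. Return $g_k=m^{-C_k}\tilde g_k$, where $C_k\geq 0$ depends only on $\mathcal X_k$ and makes $g_k$ 1-Lipschitz (Appendix A.1).

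For $v=(v_1,\dots,v_K)\in V_j:=\prod_kV_{k,j}$, let $\phi_v(x)=\prod_k\phi_{v_k}(x_k)$ and $B_v=\prod_kB_{v_k}$. Given $\mu,\nu$, define
$$\sigma=\mu-\nu,\qquad a_v=\int\phi_v\,d\sigma,\qquad\Delta_j=\sum_{v\in V_j}|a_v|\le2.$$
Thus $\Delta_j$ is the total variation between $\mu$ and $\nu$ at resolution $2^{-j}$.

**Proposition 1.** For all $\mu,\nu\in\mathcal P(\mathcal X)$ and $m\ge2$,
$$W_p^p(\mu,\nu)\le(2m2^{-m})^p+\sum_{j=1}^m(4m2^{-j})^p\Delta_j.$$

Appendix A.2 proves this by applying the dyadic coupling of [12, 13] to random chains of splines.

In the next two propositions, all marginals use the same $m$, $j$ and type. We write $G_\lambda=\sum_k\lambda_k\tilde g_k$, with $\lambda$ independent and uniform on $[1,2]^K$.

**Proposition 2.** For the sign type, with probability $\gtrapprox1$,
$$W_1[G_\lambda]\gtrapprox r^{(D+1)/2}\Delta_j.$$

The proof is in Appendix A.3. Although the slice is additive, its distribution function contains the products $\xi_{v_1}\cdots\xi_{v_K}$. Their coefficients recover the joint quantities $a_v$.

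**Proposition 3.** Suppose that $m$ exceeds a suitable constant and $r^D\Delta_j\ge e^{-m/2}$. For the peak type, with probability $\gtrapprox1$,
$$W_p[G_\lambda]\gtrapprox r^{1+\bar D/p}\Delta_j.$$

The proof is in Appendix A.4. The slice lifts a sparse product set above the rest of the domain. A discrepancy on that set must be repaired by moving a small mass, which is costly for large $p$. A label domain allows many such sets to be placed at separate heights.

### 3.2 The Optimal Exponent

**Theorem 1.** Let $\mathcal X$ be as in Section 2, and let $G$ be the slicer (1) with the defining functions of Definition 1. For every $1\le p<\infty$ there is a constant $C$ such that, for all $\mu\ne\nu$, with $w=W_p(\mu,\nu)$ and $\ell=\ell(w)$,
$$\mathbb P\big(W_p[G]\ge w^\beta\ell^{-C}\big)\ge\ell^{-C}.$$
In particular, $w^\beta\ell^{-2C}\le\mathrm{H2SW}_p(\mu,\nu)\le w$.

Appendix A.5 deduces Theorem 1 from the three propositions. The matching converse assumes no additive structure.

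**Theorem 2.** Suppose that $\mathcal X$ contains a square, and let $1\le p<\infty$ and $\tau\ge1$. There is $C=C(\mathcal X,p,\tau)$ with the following property. For every sufficiently small $\varepsilon$, with $\ell=\ell(\varepsilon)$, there is a random pair $(\mu,\nu)$, taking finitely many values, such that $W_p(\mu,\nu)\ge\varepsilon$ always and
$$\mathbb P\big(W_p[g]>\varepsilon^\beta\ell^C\big)\le e^{-\ell^\tau}\quad\text{for every 1-Lipschitz }g:\mathcal X\to\mathbb R.\tag{2}$$
Consequently, each of the following has exponent at least $\beta$:

(i) $(\mathbb E\,W_p[G]^q)^{1/q}$, for any slicer $G$ and any $1\le q<\infty$;

(ii) $\sup_{g\in\mathcal G}W_p[g]$, for any class $\mathcal G$ of 1-Lipschitz functions whose $\delta$-covering number in the uniform norm is at most $\exp(\ell(\delta)^{O(1)})$.

The proof, in Appendix A.6, uses two examples. Randomly oriented pairs of nearby atoms, hidden in a multiscale network of curves, force the exponent $\gamma$. Two randomly interlocking combs force the exponent $p$. Only the combs need the square.

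**Monte Carlo Estimation.** Take $L\ge8\ell^C\log(1/\delta)$ independent slices in Theorem 1. By Chernoff's bound, with probability at least $1-\delta$, a fraction at least $\ell^{-C}/2$ of them succeed. The Monte Carlo estimate of $\mathrm{H2SW}_p$ then lies between $w^\beta\ell^{-2C}/2$ and $w$.

**Sample Complexity.** Every slice has range of length at most one, so $W_p[G]^p\le W_1[G]$. The variance bound for empirical distribution functions then gives $\mathbb E\,\mathrm{H2SW}_p^p(\mu_n,\mu)\le1/(2\sqrt n)$ for the empirical measure $\mu_n$ of $n$ samples.

### 3.3 Optimized Defining Functions

Nguyen and Ho [1] suggest replacing the uniform slicing distribution by an optimized one. Theorem 2(ii) shows that this cannot beat $\beta$ within a bounded finite-dimensional family that is Lipschitz in its parameters. To find the limit of the hierarchical form itself, we optimize over all defining functions.

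**Definition 2.** $\text{Max-H2SW}_p(\mu,\nu)$ is the supremum of $W_p[G]$ over all $G$ of the form (1), with arbitrary $\psi\in\mathbb S^{K-1}$ and arbitrary 1-Lipschitz $g_1,\dots,g_K$.

**Theorem 3.** Suppose that at least two factors of $\mathcal X$ are continuous. Let $1\le p<\infty$, $d_{\max}=\max_kd_k$, and
$$\beta^*=\max\Big\{p,\ 1+\frac{D-d_{\max}}{\max(p,2)}\Big\}.$$
Then $\text{Max-H2SW}_p$ has exponent exactly $\beta^*$. More precisely, for some constant $C$:

(i) $\text{Max-H2SW}_p(\mu,\nu)\ge w^{\beta^*}\ell(w)^{-C}$ whenever $w=W_p(\mu,\nu)>0$;

(ii) for every sufficiently small $\varepsilon$, some pair has $W_p(\mu,\nu)\ge\varepsilon$ and $\text{Max-H2SW}_p(\mu,\nu)\le\varepsilon^{\beta^*}\ell(\varepsilon)^C$.

The proof is in Appendix A.7. By Kantorovich–Rubinstein duality, the supremum of $W_1[g]$ over all 1-Lipschitz $g$ equals $W_1$. At $p=1$, the hierarchical form therefore adds exactly $(D-d_{\max})/2$ to the exponent of optimized slicing.

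## 4 Examples

**Euclidean blocks.** On $[0,1]^D$ with $D\ge5$, the optimal exponent has three regimes. With $p_*=(1+\sqrt{1+4D})/2$,
$$\beta=\begin{cases}(D+1)/2,&1\le p\le 2D/(D-1),\\ 1+D/p,&2D/(D-1)\le p\le p_*,\\ p,&p\ge p_*.\end{cases}$$
At the customary order $p=2$, nonlinear slicing improves the linear exponent by exactly $1/2$. At $p=p_*$, it improves it from $(D+2)/2$ to $p_*\approx\sqrt D$.

**3D meshes.** Points with normals lie in $[0,1]^3\times\mathbb S^2$, the main example of [1]. At $p=2$, the best slicer has exponent $3$, and Definition 1 attains it. Optimizing the defining functions lowers the exponent to $2$.

**Datasets with labels.** Let $\mathcal U$ be the space of binary sequences, with distance $2^{-i}$ when the first disagreement is at position $i$. It has dimension one. In the first regime, $\mathcal U$ costs as much as a continuous coordinate. In the second regime, it costs nothing. The table compares exponents in total dimension $16$.

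| Distance and domain | $p=1$ | $p=2$ | $p=4$ |
|---|---|---|---|
| Linear SW on $[0,1]^{16}$, from [9] | 16 | 9 | 9 |
| Optimal H2SW on $[0,1]^8\times[0,1]^8$ | 8.5 | 8.5 | 5 |
| Optimal H2SW on $[0,1]^{15}\times\mathcal U$ | 8.5 | 8.5 | 4.75 |
| Max-H2SW on $[0,1]^8\times[0,1]^8$ | 5 | 5 | 4 |

## 5 Conclusion

On regular product domains that contain a square, we have found the best exponent of random Lipschitz slicing for every finite order, and shown that an H2SW distance attains it. With two continuous factors, we have also found the exponent of fully optimized hierarchical slicing. These are worst-case results at small distances. The logarithmic powers grow with the ambient dimensions and are not optimized, and we make no claim about empirical performance. For domains without a square, our proofs place the best exponent only between $\gamma$ and $\max\{p,\gamma\}$.

# Supplement

## A Proofs

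We use the following classical results.

- **Bonami and Khintchine [18].** A polynomial $F$ of degree at most $K$ in independent signs satisfies $\|F\|_4\le3^{K/2}\|F\|_2$. By Hölder's inequality, $\|F\|_1\ge3^{-K}\|F\|_2$. Also, $\|\sum_ix_i\xi_i\|_q\le\sqrt q\,\|x\|_2$ for $q\ge2$.
- **Paley–Zygmund.** If $Z\ge0$, then $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.
- **Markov's polynomial inequality [19].** On an interval of length one, a polynomial $Q$ of degree $n$ satisfies $\max|Q'|\le2n^2\max|Q|$.
- **Brunn [20].** For a convex body in $\mathbb R^{m+1}$, the $m$-th root of the volume of parallel hyperplane sections is concave on its support.

### A.1 Properties of the Defining Functions

**Lemma 1.** The partitions of unity satisfy the following, with $r=2^{-j}$.

(a) Each $B_v$ has diameter at most $2mr$. A ball of radius $\rho\ge r$ meets $\lessapprox(\rho/r)^{d_k}$ of the sets $B_v$.

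(b) For $u\in V_{k,j-1}$, we have $\phi_u=\sum_{v\in V_{k,j}}P(v,u)\phi_v$, where $P\ge0$ and $\sum_uP(v,u)=1$.

(c) The functions $\sum_v\zeta_v\phi_v$, with $|\zeta_v|\le1$, and $(\sum_{v\in A}\phi_v)^{1/m}$, with $A\subset V_{k,j}$, have Lipschitz constant $\lessapprox1/r$.

*Proof.* In an ultrametric space, the balls form nested partitions, and distinct balls of radius $r$ are more than $r$ apart. With regularity, this gives all claims for labels.

The spline $\varphi$ is positive exactly on $(0,m+1)$, and its integer translates sum to one. By regularity, a ball of radius $\rho$ is covered by $\lesssim(\rho/r)^{d_k}$ balls of radius $r$. Each of those meets at most $(m+3)^n$ sets $B_v$. This proves (a).

Convolving $m+1$ copies of the identity $\mathbf 1_{[0,1)}(t)=\mathbf 1_{[0,1)}(2t)+\mathbf 1_{[0,1)}(2t-1)$ gives
$$\varphi(t)=2^{-m}\sum_i\binom{m+1}i\varphi(2t-i).$$
The coefficients of either parity sum to one. Taking tensor products proves (b), the case $j=1$ being trivial.

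Finally, $\varphi(t)$ is proportional to the volume of the section $\{\sum_i x_i=t\}$ of the unit cube in $\mathbb R^{m+1}$. Hence $\varphi^{1/m}$ is concave on $[0,m+1]$. It is symmetric and equals $t/(m!)^{1/m}$ on $[0,1]$, so it is 1-Lipschitz. Thus $\phi_v^{1/m}$ is $(n/r)$-Lipschitz and $\phi_v$ is $(mn/r)$-Lipschitz. Only $\lessapprox1$ of these functions are nonzero at any point, so the triangle inequality in $\ell^1$ and in $\ell^m$ gives (c). ∎

By (c), the sign-type function, $h_k$, and $ry_k=rm\log\max\{u_k^{1/m},e^{-1}\}$ have Lipschitz constants $\lessapprox1$. So does $rH_k$: on a label domain it is constant on balls of radius $r$ and differs from $h_k$ by at most $r$. This justifies step 4 of Definition 1.

**Lemma 2.** Fix $\lambda\in[1,2]^K$, points $z_v\in B_v$ for $v\in V_j$, and $1\le M\lessapprox1$. Let $h=\sum_k\lambda_kh_k$. For each $v$,
$$\mathbb E\,\#\{v'\in V_j:|h(z_{v'})-h(z_v)|\le Mr\}\lessapprox r^{-(D-1)_+}.$$
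The same holds for $h_k$ on a single factor, with $d_k$ in place of $D$.

*Proof.* There are $\lessapprox1$ indices $v'$ with $\rho:=c(z_v,z_{v'})\le2mr$. For any other $v'$, choose a factor in which the distance $\rho$ is attained. Let $i$ be the least integer with $2m2^{-i}<\rho$. Then $1\le i\le j$ and $2^{-i}\ge\rho/(4m)$.

Some level-$i$ function on that factor is $\gtrapprox1$ at $z_v$, and it vanishes at $z_{v'}$ by Lemma 1(a). Its uniform coefficient enters $h(z_v)-h(z_{v'})$ with a multiplier $\gtrapprox\rho$. So $v'$ is counted with probability $\lessapprox r/\rho$. There are at most $m$ dyadic ranges of $\rho$, each containing $\lessapprox(\rho/r)^D$ indices. Summing proves the claim. The argument on a single factor is identical. ∎

Call $v$ *uncrowded* if its count is at most four times the bound in Lemma 2. Each index is crowded with probability at most $1/4$. Therefore, for any fixed nonnegative weights,
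$$\mathbb P(\text{uncrowded indices carry at least half of the total weight})\ge\tfrac12.\tag{3}$$

### A.2 Proof of Proposition 1

Lemma 1(b) passes to the products $\phi_v$, $v\in V_j$. Attach to each $x$ a random chain $(v^0,\dots,v^m)$. Draw $v^m$ with probabilities $\phi_{v^m}(x)$, and then draw $v^{i-1}$ with probabilities $P(v^i,\cdot)$. This lifts $\mu$ and $\nu$ to the space of points with chains.

Partition that space by the initial segment $(v^0,\dots,v^j)$. These partitions are nested in $j$. By Lemma 1(b), a given segment has conditional probability $\phi_{v^j}(x)\prod_{i\le j}P(v^i,v^{i-1})$. Hence points in one cell are almost surely within distance $2m2^{-j}$ of each other. Also, the absolute differences of the cell masses sum to $\Delta_j$.

Match as much mass as possible within the cells of level $m$, then within those of level $m-1$, and so on. The first step costs at most $(2m2^{-m})^p$. After level $j$, the unmatched mass is $\Delta_j/2$. The matching at level $j-1$ therefore costs at most $(4m2^{-j})^p\Delta_j$. Nothing remains after level zero. ∎

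### A.3 Proof of Proposition 2

Fix $\lambda$. With probability $\gtrapprox1$, the set $\mathcal C=\prod_k\mathcal C_k$ satisfies $\sum_{v\in\mathcal C}|a_v|\gtrapprox\Delta_j$. Condition on such a set and on $h=\sum_k\lambda_kh_k$. For $v\in\mathcal C$ and $x\in B_v$,
$$G_\lambda(x)=h(x)+r\sum_k\lambda_k\xi_{v_k}\phi_{v_k}(x_k).$$
Let $t_v=h(z_v)$. For a deterministic $M\lessapprox1$, the interval $I_v=[t_v-Mr,t_v+Mr]$ contains $G_\lambda(B_v)$ for all choices of signs.

Put $F(t)=\sigma\{G_\lambda\le t\}$, so that $W_1[G_\lambda]=\int|F(t)|\,dt$. Each value $G_\lambda(x)$ involves at most $K$ signs. Thus $F(t)$ is a polynomial of degree at most $K$ in the signs. The coefficient of $\xi_v:=\prod_k\xi_{v_k}$ is
$$b_v(t)=\int_{B_v}\mathbb E_\xi\big[\xi_v\mathbf 1\{G_\lambda(x)\le t\}\big]\,d\sigma(x),$$
and it vanishes outside $I_v$. For $x\in B_v$, we have
$$\int_{I_v}\mathbf 1\{G_\lambda(x)\le t\}(t-t_v)^{K-1}dt=\frac{(Mr)^K-(G_\lambda(x)-t_v)^K}K$$
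and
$$\mathbb E_\xi\big[\xi_v(G_\lambda(x)-t_v)^K\big]=K!\,r^K\lambda_1\cdots\lambda_K\,\phi_v(x).$$
The second identity holds because a term survives the expectation only if it contains each of the $K$ signs exactly once. It follows that
$$\int b_v(t)(t-t_v)^{K-1}dt=-(K-1)!\,r^K\lambda_1\cdots\lambda_K\,a_v,$$
and hence $\int|b_v|\ge M^{1-K}r|a_v|$.

Apply Lemma 2 with $2M$. Every real number lies in $\lessapprox r^{1-D}$ intervals $I_v$ with $v$ uncrowded. By (3), with probability at least $1/2$ over $h$, these indices carry half of $\sum_{\mathcal C}|a_v|$. Parseval's identity and Cauchy–Schwarz then give
$$T:=\int\|F(t)\|_{L^2(\xi)}dt\ \ge\int\Big(\sum_{v\in\mathcal C\text{ uncrowded}}b_v(t)^2\Big)^{1/2}dt\ \gtrapprox\ r^{(D-1)/2}\,r\,\Delta_j.$$
Bonami's inequality gives $\mathbb E_\xi W_1[G_\lambda]\ge3^{-K}T$, and Minkowski's inequality gives $\|W_1[G_\lambda]\|_{L^2(\xi)}\le T$. By Paley–Zygmund, $W_1[G_\lambda]\ge3^{-K}T/2$ with conditional probability at least $9^{-K}/4$. ∎

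### A.4 Proof of Proposition 3

**Lemma 3.** Let $(b_v)_{v\in V}$ be finitely many vectors in a normed space, with $V$ divided into groups of size at most $n$. There is a power of two $\alpha\in(1/(4\min\{n,|V|\}),1/2]$ with the following property. If $A$ contains each index independently with probability $\alpha$, then with probability at least $1/36$,
$$\sum_{\text{groups }J}\Big\|\sum_{v\in A\cap J}b_v\Big\|\ge\frac{\alpha\sum_v\|b_v\|}{8(1+\log|V|)}.$$

*Proof.* Sort the norms and compare them with the harmonic series. For some $q\ge1$, the $q$ largest are all at least
$$\theta=\frac{\sum_v\|b_v\|}{q(1+\log|V|)}.$$
Call these $q$ indices heavy. Put $n'=\min\{n,q\}$ and choose the power of two $\alpha\in(1/(4n'),1/(2n')]$.

Generate $A$ by sampling at rate $2\alpha$ and then keeping each sampled index with probability $1/2$. If a group has $q_J$ heavy indices, then $2\alpha q_J\le1$. So one of them is sampled with probability at least $1-e^{-2\alpha q_J}\ge\alpha q_J$. Given this, at least one of the two outcomes of its final coin makes the norm of the group sum at least $\theta/2$.

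The number $R$ of groups reaching $\theta/2$ is a sum of independent indicators, with $\mathbb ER\ge\alpha q/2\ge1/8$. Thus $\mathbb ER^2\le9(\mathbb ER)^2$. By Paley–Zygmund, $R\ge\alpha q/4$ with probability at least $1/36$. ∎

**Step 1: isolating a discrepancy.** Write $H=H_K(x_K)$ and $\alpha=\prod_k\alpha_k$. Define
$$Z=\sum_{i\in\mathbb Z}\Big|\int_{\{H=i\}}\prod_ku_k\,d\sigma\Big|,\qquad\Theta=(\mu+\nu)\Big\{\prod_ku_k>0\Big\}.$$
We claim that, with probability $\gtrapprox1$,
$$\alpha\gtrapprox r^{\bar D},\qquad Z\gtrapprox\alpha\Delta_j,\qquad\Theta\lessapprox\alpha.\tag{4}$$

View $(a_v)$ as a family of $\ell^1$ vectors indexed by $v_1$, and apply Lemma 3 with one group. The rate that the lemma supplies is drawn with probability $\gtrapprox1$. So, with probability $\gtrapprox1$, we have $\alpha_1\gtrapprox r^{d_1}$, and the array $\sum_{v_1\in A_1}a_v$ has $\ell^1$ norm $\gtrapprox\alpha_1\Delta_j$. Condition on this array and repeat for each continuous factor. If there is no label domain, this proves the first two bounds.

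Otherwise, we are left with scalars indexed by $V_{K,j}$. Apply Lemma 2 to $h_K$, and apply (3) with the absolute values of these scalars as weights. With probability at least $1/2$, half of the weight lies in level sets of $H$ that contain $\lessapprox r^{-(s-1)_+}$ indices each. Apply Lemma 3 with those level sets as the groups. Since $\bar D=(D-s)+(s-1)_+$, the first two bounds follow again.

Finally, $\mathbb E[\Theta/\alpha]\le\sum_v(\mu+\nu)(B_v)\lessapprox1$. For large enough $C$, the probability that $\Theta>m^C\alpha$ is less than half the success probability just obtained. This proves (4).

**Step 2: a test function.** Let $\epsilon_i\in\{-1,1\}$ be the sign of the $i$-th integral in $Z$. With $y=(y_1,\dots,y_K)$, put
$$Q(\lambda)=\int\epsilon_H\,e^{\lambda\cdot y}\,d\sigma.$$
For $m\ge2K+1$ and every $\lambda\in[1,2]^K$, we claim that
$$Q(\mathbf 1)\ge Z-2e^{-m},\qquad|Q(\lambda)|\le2e^{-m}+r^{-1}\Theta^{1-1/p}\,W_p[G_\lambda].\tag{5}$$
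The first bound follows from $|e^{\sum_k y_k}-\prod_k u_k|\le e^{-m}$. For the second, define
$$\Phi(t)=\sum_i\epsilon_i\big(e^{-|t/r-\lambda_Km^2i|}-e^{-m}\big)_+.$$
The summands have disjoint supports, so $\Phi$ is $(1/r)$-Lipschitz. We have $G_\lambda/r=\lambda\cdot y+\lambda_Km^2H$ and $-2Km\le\lambda\cdot y\le0$. Hence
$$\Phi(G_\lambda)=\epsilon_H\big(e^{\lambda\cdot y}-e^{-m}\big)_+.$$
This function is within $e^{-m}$ of $\epsilon_He^{\lambda\cdot y}$, and it vanishes wherever some $u_k$ vanishes.

Let $(U,U')$ be an optimal coupling of the two projected measures. Then $\Phi(U)=\Phi(U')=0$ outside an event of probability at most $\Theta$. Hölder's inequality bounds $\mathbb E|\Phi(U)-\Phi(U')|$ by $r^{-1}\Theta^{1-1/p}W_p[G_\lambda]$, which proves (5). This step is deterministic. It holds for any sets $A_k$, and also with $H$ replaced by zero.

**Step 3: random weights.** On $[-2Km,0]$, the Taylor polynomial of the exponential of degree $n=15Km$ has error at most $(2eKm/(n+1))^{n+1}\le e^{-m}$. So $Q$ is within $2e^{-m}$ of a polynomial $Q_0$ of degree at most $n$ on $[1,2]^K$.

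Apply Markov's polynomial inequality in each coordinate, near a maximum point of $|Q_0|$. It gives $|Q_0|\ge\frac12\max|Q_0|\ge\frac12|Q_0(\mathbf 1)|$ on a set of volume at least $(4Kn^2)^{-K}\gtrapprox1$. On that set, (5) yields
$$r^{-1}\Theta^{1-1/p}W_p[G_\lambda]\ge Z/2-6e^{-m}.$$
Under (4), $Z\gtrapprox r^D\Delta_j\ge e^{-m/2}$. For large $m$, the right side is therefore at least $Z/4$. We conclude that
$$W_p[G_\lambda]\gtrapprox r\,\alpha^{1/p}\Delta_j\gtrapprox r^{1+\bar D/p}\Delta_j.\qquad∎$$

### A.5 Proof of Theorem 1

Take $m=\lceil C_0\ell\rceil$, where $C_0$ is a large constant. The powers hidden in $\lessapprox$ do not depend on $C_0$. For large $C_0$, the first term in Proposition 1 is at most $w^p/2$. So some $1\le j\le m$, with $r=2^{-j}$, satisfies $r^p\Delta_j\gtrapprox w^p$.

Since $\Delta_j\le2$, we also have $w\lessapprox r\le1$. Writing $r^\kappa\Delta_j=r^{\kappa-p}\cdot r^p\Delta_j$, we obtain, for each fixed $\kappa>0$ and for $C_0$ large,
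$$r^\kappa\Delta_j\gtrapprox w^{\max\{p,\kappa\}},\qquad r^D\Delta_j\ge e^{-m/2}.\tag{6}$$

Choose the sign type if $\gamma=(D+1)/2$, and the peak type otherwise. With probability $\gtrapprox1$, all marginals draw this $m$, this $j$ and this type. Condition on that event. By Propositions 2 and 3, the inequality $W_p\ge W_1$, and (6), we have $W_p[G_\lambda]\gtrapprox w^\beta$ with probability $\gtrapprox1$.

It remains to pass from $\lambda$ to $\psi$. Put $\hat\lambda=(m^{C_k}\lambda_k)_k$, which lies in a centred ball of radius $R\lessapprox1$. If $\psi=\hat\lambda/\|\hat\lambda\|_2$, then $G=G_\lambda/(\sqrt K\|\hat\lambda\|_2)$. A set $E\subset[1,2]^K$ has an image of volume at least $|E|$ under $\lambda\mapsto\hat\lambda$. The directions of that image therefore have spherical measure $\gtrsim|E|/R^K$.

Fubini's theorem now gives $W_p[G]\gtrapprox w^\beta$ with probability $\gtrapprox1$. Since $m\lesssim\ell$ and $\ell\ge2$, the theorem follows. ∎

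### A.6 Proof of Theorem 2

**Lemma 4.** Suppose that two compactly supported probability measures on $\mathbb R$, with distribution functions $F_1,F_2$, both dominate $f(t)\,dt$, where $f\ge0$. Then their distance satisfies
$$W_p^p\le\int_{\{F_1\ne F_2\}}|F_1-F_2|^pf^{1-p}\,dt.$$

*Proof.* The case $p=1$ is the usual identity. Let $p>1$, and assume that the right side is finite. Let $I_u$ be the interval between the two $u$-quantiles. For almost every $t$, the set $\{u:t\in I_u\}$ has length $|F_1(t)-F_2(t)|$. So the right side equals
$$\int_0^1\int_{I_u}|F_1-F_2|^{p-1}f^{1-p}\,dt\,du.$$
Suppose that $I_u=(a,b)$, with $a$ the quantile of $F_1$; the other case is symmetric. For $t\in I_u$, we have $F_1(t)\ge u+\int_a^tf$ and $F_2(t)\le u-\int_t^bf$. Thus $|F_1-F_2|\ge\int_{I_u}f$ on $I_u$. By Hölder's inequality, the inner integral is at least $|I_u|^p$. Finally, $\int_0^1|I_u|^pdu=W_p^p$. ∎

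For a curve $\Gamma$ of length at most $l$, let $\omega_\Gamma$ be its normalized arc-length measure. Lipschitz maps of the line expand lengths by at most their Lipschitz constant. So, for every 1-Lipschitz $g$,
$$g\sharp\omega_\Gamma\ge l^{-1}\mathbf 1_{g(\Gamma)}(t)\,dt.\tag{7}$$

**Random pairs of atoms.** Choose $r=2^{-j}\in[8\varepsilon,16\varepsilon)$. Let $\mathcal N_k\subset\mathcal X_k$ be maximal $r$-separated sets, and put $\mathcal N=\prod_k\mathcal N_k$ and $N=|\mathcal N|\asymp r^{-D}$. For each $z_1\in\mathcal N_1$, choose $z_1'$ at distance $r/4$. For $z\in\mathcal N$, let $z'=(z_1',z_2,\dots,z_K)$. Join $z$ to $z'$ by a curve of length $\lesssim r$, and let $\omega_*$ be the average of the $N$ curve measures.

Write $\mathcal X=\mathcal Y\times\mathcal U$, where $\mathcal U$ is the label domain or a point. For $0\le i\le j$, there is a curve in $\mathcal Y$ of length $\lesssim2^{i(D-s-1)}$ that passes within $2^{-i}$ of every point. To build it, take a maximal $2^{-i}$-separated set and link points at distance at most $2^{1-i}$. This graph is connected because $\mathcal Y$ is. Traverse a spanning tree, using quasiconvexity for each edge.

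Copy this curve over a $2^{-i}$-net of $\mathcal U$ with $\lesssim2^{is}$ points. Let $\omega_i$ be the average of the resulting curve measures, and put
$$\omega=\frac{\omega_*+\omega_0+\dots+\omega_j}{j+2}.$$
Draw independent signs $\xi_z$. Let $(z^+,z^-)=(z,z')$ if $\xi_z=1$, and $(z',z)$ otherwise. Define
$$\mu=\frac\omega2+\frac1{2N}\sum_z\delta_{z^+},\qquad\nu=\frac\omega2+\frac1{2N}\sum_z\delta_{z^-}.\tag{8}$$
The positive and negative parts of $\mu-\nu$ have mass $1/2$, and their supports are $r/4$ apart. Hence $W_p\ge W_1\ge r/8\ge\varepsilon$.

Fix a 1-Lipschitz $g$. Put $\chi_z(t)=\mathbf 1\{g(z)\le t\}-\mathbf 1\{g(z')\le t\}$ and $n(t)=\sum_z\chi_z(t)^2$. The projected distribution functions differ by
$$F(t)=\frac1{2N}\sum_z\xi_z\chi_z(t).$$
Let $E_i$ be the image under $g$ of the level-$i$ curves. It is a union of $\lesssim2^{is}$ intervals, and every point of $g(\mathcal X)$ is within $2^{-i}$ of it. Since also $|g(\mathcal X)|\le1$,
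$$|g(\mathcal X)\setminus E_i|\lesssim2^{-i(1-s)_+}.\tag{9}$$
By (7), for a constant $c_0>0$, both projected measures dominate the density
$$f(t)=\frac{c_0}j\max\Big\{n(t)\,r^{D-1},\ \max_{0\le i\le j}2^{-i(D-1)}\mathbf 1_{E_i}(t)\Big\}.\tag{10}$$

Let $q\ge p\ge2$. Khintchine's inequality gives
$$\|F(t)\|_q\le\frac{\sqrt{q\,n(t)}}N\lesssim\big(qj\,r^{D+1}f(t)\big)^{1/2}.$$
By Lemma 4 and Minkowski's inequality,
$$\|W_p[g]\|_q^p\lesssim(qj\,r^{D+1})^{p/2}\int_{\{n\ge1\}}f^{1-p/2}\,dt.$$

The set $\{n\ge1\}$ lies in $g(\mathcal X)$, since $z$ and $z'$ are joined by a curve. Divide it according to the first $i$ with $t\in E_i$, taking $i=j+1$ if there is none. By (9), the $i$-th piece has length $\lesssim2^{-i(1-s)_+}$. By (10), $f\gtrsim2^{-i(D-1)}/j$ on it. With $\kappa=(1-s)_+-(D-1)(p/2-1)$, we get
$$\int_{\{n\ge1\}}f^{1-p/2}\,dt\lesssim j^{p/2-1}\sum_{i=0}^{j+1}2^{-i\kappa}\lesssim j^{p/2}\max\{1,r^\kappa\}.$$
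Since $(D+1)p/2+\kappa=p+\bar D$, it follows that
$$\|W_p[g]\|_q\lesssim\sqrt q\,j\,r^\gamma.$$
For $p\le2\le q$, the same bound follows from $W_p\le W_2$, because $\gamma=(D+1)/2$ throughout that range. Take $q=\ell^\tau$. A nonnegative random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. This proves (2) with $\gamma$ in place of $\beta$.

**Two separated curves.** Let $\Gamma,\Gamma'$ be curves of length at most $l$, where $l\ge1$, at distance at least $\delta$ from each other. Choose $x\in\Gamma$, $x'\in\Gamma'$ and $\eta\le1/2$. With $\omega=(\omega_\Gamma+\omega_{\Gamma'})/2$, set
$$\mu=(1-\eta)\omega+\eta\delta_x,\qquad\nu=(1-\eta)\omega+\eta\delta_{x'}.$$
Every coupling moves mass at least $\eta$ between the curves. If the intervals $g(\Gamma)$ and $g(\Gamma')$ meet, their union is an interval on which both projected measures dominate $dt/(4l)$. The distribution functions differ by at most $\eta$ there and agree elsewhere. Lemma 4 therefore gives, for 1-Lipschitz $g$,
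$$W_p(\mu,\nu)\ge\delta\eta^{1/p},\qquad W_p[g]\le4l\eta\quad\text{if }g(\Gamma)\cap g(\Gamma')\ne\emptyset.\tag{11}$$

**Random combs.** Let $n=\lceil2\ell^\tau\rceil$. In the embedded square, put $z_i=(i/n,1/2)$ for $1\le i\le n$, and draw independent signs $\xi_i$. Let $\Gamma$ trace the bottom side and the vertical segments from it to each $z_i$ with $\xi_i=1$. Let $\Gamma'$ trace the top side and the vertical segments from it to the remaining $z_i$. We may take $l\asymp n$ and $\delta\asymp1/n$. Put $\eta=(\varepsilon/\delta)^p$, which is at most $1/2$ for small $\varepsilon$. Then $W_p(\mu,\nu)\ge\varepsilon$.

If $g(\Gamma)$ and $g(\Gamma')$ are disjoint, then $\{i:\xi_i=1\}$ or its complement has the form $\{i:g(z_i)\le t\}$. For fixed $g$, at most $2(n+1)$ sign patterns have this property. Their probability is at most $2(n+1)2^{-n}\le e^{-\ell^\tau}$ for small $\varepsilon$. For every other pattern, (11) gives $W_p[g]\lesssim n^{p+1}\varepsilon^p$. This proves (2) with $p$ in place of $\beta$. Choosing the example with the larger exponent proves (2).

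**Consequences.** For (i), take $\tau=2$. Since $W_p[G]\le1$, Fubini's theorem gives a pair with $\mathbb E\,W_p[G]^q\le(\varepsilon^\beta\ell^C)^q+e^{-\ell^2}$. The last term is smaller than every power of $\varepsilon$ as $\varepsilon\to0$.

For (ii), choose $\tau$ so that $\mathcal G$ has an $\varepsilon^\beta$-net with fewer than $e^{\ell^\tau}$ elements. A union bound gives a pair with $W_p[g]\le\varepsilon^\beta\ell^C$ on the net. The bound extends to $\mathcal G$, up to $2\varepsilon^\beta$, because $|W_p[g]-W_p[g']|\le2\|g-g'\|_\infty$. In both cases, letting $\varepsilon\to0$ excludes every exponent below $\beta$. ∎

### A.7 Proof of Theorem 3

Write $D'=D-d_{\max}$.

**(i)** Choose $m$ and $j$ as in Appendix A.5. By (6), it suffices to find an additive $g$, whose summands have Lipschitz constants $\lessapprox1$, such that
$$W_p[g]\gtrapprox r^{1+D'/\max(p,2)}\Delta_j.$$
Write $v=(v_*,v')$, where $v_*$ indexes a factor $\mathcal X_*$ of dimension $d_{\max}$. The number $n$ of indices $v'$ is $\lessapprox r^{-D'}$.

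Let $p\le2$. Put independent signs on the indices of all factors other than $\mathcal X_*$, and let $\xi_{v'}$ denote their products. Bonami's inequality and Cauchy–Schwarz give
$$\mathbb E\sum_{v_*}\Big|\sum_{v'}a_v\xi_{v'}\Big|\ge3^{-K}n^{-1/2}\Delta_j.$$
Fix signs that achieve this bound, and let $\xi_{v_*}$ be the sign of the corresponding inner sum. The functions $u_k=\sum_{v\in V_{k,j}}\xi_v\phi_v$ take values in $[-1,1]$ and satisfy $\int\prod_ku_k\,d\sigma\gtrapprox r^{D'/2}\Delta_j$. For independent signs $\epsilon_k$,
$$K!\prod_ku_k=\mathbb E\Big[\epsilon_1\cdots\epsilon_K\Big(\sum_k\epsilon_ku_k\Big)^K\Big].$$
So some $g=r\sum_k\epsilon_ku_k$ has $|\int(g/r)^Kd\sigma|\gtrapprox r^{D'/2}\Delta_j$. The function $(t/r)^K$ is $(K^K/r)$-Lipschitz on $[-Kr,Kr]$. Hence $W_p[g]\ge W_1[g]\gtrapprox r^{1+D'/2}\Delta_j$.

Let $p>2$. Put $\Theta_{v'}=1/n+(\mu+\nu)(\mathcal X_*\times B_{v'})$. These numbers sum to $\lessapprox1$, so some $v'$ satisfies $\sum_{v_*}|a_v|\gtrapprox\Theta_{v'}\Delta_j$. On the factors other than $\mathcal X_*$, take $A_k=\{v'_k\}$. On $\mathcal X_*$, take either the indices with $a_v>0$ or those with $a_v<0$, whichever carry more weight.

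Apply (5) with $H=0$ and $\lambda=\mathbf 1$. Here $\Theta\le\Theta_{v'}$ and $Z\gtrapprox\Theta_{v'}\Delta_j\gtrapprox e^{-m/2}$. The errors $e^{-m}$ are thus negligible for large $C_0$, and
$$W_p[G_{\mathbf 1}]\gtrapprox r\,\Theta_{v'}^{1/p}\Delta_j\gtrapprox r^{1+D'/p}\Delta_j.$$

**(ii)** We give one example for each term in $\beta^*$. Throughout, $g$ is additive and 1-Lipschitz.

*The term $p$.* Take a square that is a product of arcs in two continuous factors, with the other coordinates fixed. Let $\Gamma$ be the segment from $(0,0)$ to $(\frac12,\frac12)$. Let $\Gamma'$ follow the boundary from $(0,\frac12)$ through $(1,1)$ to $(\frac12,0)$. These curves are disjoint, and additivity gives
$$g(0,0)+g(\tfrac12,\tfrac12)=g(0,\tfrac12)+g(\tfrac12,0).$$
Half of this number lies in both $g(\Gamma)$ and $g(\Gamma')$. So (11), with $\eta=(\varepsilon/\delta)^p$, gives $W_p\ge\varepsilon$ and $\text{Max-H2SW}_p\lesssim\varepsilon^p$.

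*The other term.* Use the pair (8). Lemma 4 and (10) give
$$W_2[g]^2\lesssim j\,r^{D+1}Y_g,\qquad Y_g=\int_{\{n\ge1\}}\frac{\big(\sum_z\xi_z\chi_z(t)\big)^2}{n(t)}\,dt=\xi^\top\Sigma\xi.$$
The matrix $\Sigma$ is positive semidefinite, with trace $|\{n\ge1\}|\le1$. Its operator norm is at most $r$, because $(\sum_zx_z\chi_z)^2\le n\sum_zx_z^2\chi_z^2$ and $\int\chi_z^2\le r$.

Let $X$ be an independent standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$, and $(1-t)^{-1/2}\le e^t$ on $[0,\frac12]$, we obtain
$$\mathbb Ee^{Y_g/(4r)}=\mathbb Ee^{\langle\Sigma^{1/2}X,\xi\rangle/\sqrt{2r}}\le\mathbb Ee^{X^\top\Sigma X/(4r)}=\det\Big(I-\frac\Sigma{2r}\Big)^{-1/2}\le e^{1/(2r)}.$$
Thus $\mathbb P(Y_g>2+4rq)\le e^{-q}$ for every $q>0$.

The quantity $Y_g$ depends only on the values of the summands of $g$ on the sets $\mathcal N_k$ and at the points $z_1'$. There are $\lesssim r^{-d_{\max}}$ such values, and after adding constants they lie in $[-1,1]$. Suppose that two functions differ by at most $N^{-2}$ at all points $z,z'$. Their integrands lie in $[0,N]$ and differ on a set of length at most $2/N$. So their values of $Y_g$ differ by at most $2$.

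The additive 1-Lipschitz functions have a net of this accuracy whose cardinality has logarithm $\lesssim jr^{-d_{\max}}$. A union bound, together with $d_{\max}\ge1$, gives one choice of signs for which $\sup_gY_g\lesssim jr^{1-d_{\max}}$. For that pair,
$$\sup_gW_2[g]^2\lesssim j^2r^{2+D'}.$$
This is the required bound for $p\le2$.

For $p>2$, note that the measures (8) admit a coupling with displacements at most $r$. On the line, the monotone coupling is optimal for all orders, so its displacements are also at most $r$. Therefore
$$W_p[g]^p\le r^{p-2}W_2[g]^2\lesssim j^2r^{p+D'}.$$
Since $r\asymp\varepsilon$ and $j\lesssim\ell(\varepsilon)$, the proof is complete. ∎

## B Related Works

**Comparison inequalities for linear slicing.** The closest work is Zighem [9], which builds on [5, 6, 7, 8]. Proposition 1 is a spline counterpart of the smooth multiscale inequality in [9], and the passage to (6) parallels Lemma 3.2 there. That paper also hides perturbations in a common background measure, and obtains the exponent $p$ for linear slices by moving a small atom. Our curve networks and random combs make such examples work against arbitrary Lipschitz slices. Lemma 4 is a one-dimensional weighted Sobolev bound of the kind in [16]; a $W_\infty$ version is Lemma 4.1 of [9].

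**The index $(D+1)/2$.** This index appears in Park and Slepčev's comparison of linear $\mathrm{SW}_2$ with a negative Sobolev norm under density assumptions [14]. The square-root cancellation behind (8) is classical in discrepancy theory [15]. Over arbitrary measures, linear slicing does not attain this index [8, 9].

**Optimized nonlinear slices.** Maximization over Lipschitz functions is studied in [10], and slicers that are exact for a given pair are characterized in [11]. Those slices depend on the pair and have no additive constraint. The case $p\le2$ of Theorem 3(i) uses the argument of Littlewood's mixed-norm inequality [21]. The counting in Theorem 3(ii) is in the spirit of entropy obstructions to superposition formulas [22]. Sampling at geometrically spaced rates, as in Lemma 3, is familiar from Bourgain's embedding [17].

**H2SW and marginal distances.** The form (1) is due to Nguyen and Ho [1], but our proofs use none of their results. Their Proposition 3(i) bounds H2SW by a sum of sliced distances between marginals. It cannot hold as stated, since that sum vanishes for distinct joint distributions with equal marginals. Theorem 1 gives a quantitative lower bound for such pairs as for all others.
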